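# Imitation from Still Images Has Stretched-Exponential Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based imitation learning from observation alone (ILFO) is sample efficient when the learner sees states drawn from the expert's visitation distribution. We ask whether this remains true when it sees images of those states and has a realizable class of decoders. It does not. We construct MDPs with two actions in which the latent dynamics, cost and expert policy are all known, and the image is a one-to-one function of the state. The decoder class has size at most $2^H$, where $H$ is the horizon. However many still images of the expert are given, every learner needs $\exp(\Omega(H^{1/3}))$ episodes. The same problems are solved by constantly many expert actions, by constantly many two-frame clips, or by constantly many episodes with observed costs.

We also prove that the complexity is always subexponential. For arbitrary latent dynamics and arbitrary exogenous distractors, $\exp(\widetilde O(\sqrt H))\log|\Theta|$ images and episodes suffice to match the expert in total variation, where $\Theta$ is the hypothesis class. This needs no completeness, coverage or eluder condition.

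## 1 Introduction

In ILFO, a learner must reproduce an expert's behavior without seeing its actions. The provable distribution-matching methods FAIL [2] and MobILE [1] need only samples from the expert's state distribution. They do not use the fact that two samples belong to one trajectory. Kidambi, Chang and Sun [1] leave open the extension of their framework to rich observations.

A learner working from images usually cannot model how they are generated. The standard substitute is a class of decoders, which map images to latent states, together with a model of the latent dynamics [5, 6, 8]. We call a single image of the expert a *frame*, and study the following question.

> Given a realizable decoder class and latent model, can one imitate from frames with polynomially many episodes?

There is reason to expect so. Frames tell the learner where it should be at every step, and this makes ILFO exponentially easier than reinforcement learning (RL) on trees [2]. We show that the answer is no, although frames always bring the complexity below exponential.

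**Our Contributions.**

1. **A subexponential algorithm (Theorem 1).** Under realizability alone, $\exp(\widetilde O(\sqrt H))\log|\Theta|$ frames and episodes suffice. The bound is independent of the number of latent states and of the distractors.
2. **A superpolynomial lower bound (Theorem 3).** Every learner needs $\exp(\Omega(H^{1/3}))$ episodes, even if it knows the entire latent problem and there are no distractors. So no bound on the complexity of the latent model class can extend the guarantee of [1] to images.
3. **Separations (Corollary 2, Propositions 4 and 5).** Our hard problems are easy for imitation with actions, for imitation from consecutive frames, and for RL. Resets to expert frames make every problem in our setting polynomial. Some bound on the complexity of the expert is necessary, even with whole videos.

### 1.1 Related Works

**Imitation Learning from Observation Alone.** FAIL [2] needs discriminators that are approximately closed under the expert's Bellman operator. MobILE [1] needs a calibrated model of the observed transitions with small information gain. Later guarantees assume linear structure [3] or a realizable transition model [4]. The separation between imitation with and without actions in [1] is $\log A$ versus $A$, for $A$ actions. Ours has $A=2$ and is constant versus superpolynomial in $H$. Some practical methods use consecutive frames [12] or reset to demonstration states [13], and the benefit of such resets is analyzed in [14]. Our results show that each device can save a superpolynomial factor.

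**Rich observations.** Block MDPs with few latent states can be explored efficiently [5, 7]. Exogenous distractors were formalized in [6], and [9] handles them with a local simulator. Misra et al. [10] prove lower bounds for learning representations from video with exogenous noise.

The closest negative result is that of Amortila et al. [8]: RL can be intractable under rich observations even when the latent MDP is known. With demonstrations there is a further obstacle to a lower bound. The expert's frames must conceal the decoder at every step, including steps that the learner can test. Geometric growth of an initially undetectable error appears in other RL lower bounds [11]. Here the quantity that grows is the probability of states that only the expert can reach.

**Tools.** Our algorithm combines forward training [2], maximum causal entropy [15], and selection by pairwise tests in the tradition of Le Cam and Birgé [16].

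## 2 Setting

A latent MDP has finite layers $\mathcal S_1,\dots,\mathcal S_H$ with $H\ge2$, an initial law $p_1$, transitions $P$, and $A\ge2$ actions. Each episode also draws a distractor $\xi\sim\mu$, independently of the latent randomness. At layer $h$ the learner sees
$$x_h=\psi_h(s_h,\xi).$$
The variable $\xi$ ranges over an arbitrary finite set, so it can describe a whole time-correlated process. A decoder $\phi^\star$ satisfies $\phi^\star(x_h)=s_h$. This is the model of [6], with no bound on the number of latent states.

The expert follows a latent Markov policy $\pi^e$, whose state law at layer $h$ is $d_h$. For each $h$, the learner receives $N$ frames $\psi_h(s,\xi)$ with $(s,\xi)\sim d_h\otimes\mu$. All frames are independent and labeled by their layer.

The learner may run episodes from the initial law, observing images but no costs. It then outputs a policy, which may be randomized and history dependent. For a state cost $c\in[0,1]$, write $V^\pi=\mathbb E^\pi\sum_h c(s_h)$.

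### 2.1 Function Approximation Setup

A hypothesis $\theta=(\phi^\theta,p_1^\theta,P^\theta,\pi^{e,\theta})$ consists of a layer-preserving decoder, a latent MDP and a latent expert.

**Assumption 1.** The learner has a finite class $\Theta$ containing $\theta^\star=(\phi^\star,p_1,P,\pi^e)$.

Nothing is assumed known about $\psi$ or $\mu$. Besides total variation (TV), we use
$$D_{\mathsf H}(p,q)^2=\sum(\sqrt p-\sqrt q)^2,\qquad \Delta(p,q)=\sum\frac{(p-q)^2}{p+q}.$$

## 3 Algorithm

Fix a block length $m$. Choose $1=k_0<\dots<k_B=H$ with $k_b-k_{b-1}\le m$ and $B=\lceil (H-1)/m\rceil$. Block $b$ contains the actions at layers $k_{b-1},\dots,k_b-1$ and the states they lead to.

**Algorithm 1.** For $b=1,\dots,B$:

1. Collect $n$ episodes, following the policy learned so far up to layer $k_{b-1}$ and acting uniformly in block $b$.
2. Form the estimates $\widehat L$ of (2), and select
$$\hat\theta_b\in\arg\min_{\theta\in\Theta}\max_{\theta'\in\Theta}\big[\widehat L(\theta,\theta')-\widehat L(\theta',\theta)\big].$$
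3. Use $\pi^{\hat\theta_b}$ in block $b$.

Return the resulting policy $\hat\pi$.

### 3.1 Components of the Algorithm

**Policies and discriminators.** Give the last state of a block weight $\omega_h=1$ and its other states weight $\omega_h=1/H$. Thus $\sum_h\omega_h\le2$ within a block. Let $W^\pi=\prod_h A\pi_h(a_h\mid\cdot)$ be the likelihood ratio of $\pi$ to the uniform policy in the block.

Inside the latent model of $\theta$, consider the game
$$\min_\pi\max_{|f_h|\le1}\ \sum_h\omega_h\Big(\mathbb E^\pi[2f_h-f_h^2]-\mathbb E_{d^\theta_h}[2f_h+f_h^2]\Big)+\lambda\,\mathbb E^\pi\ln W^\pi. \tag{1}$$
Here $f_h$ is a function of $s_h$, and $d_h^\theta$ is the expert's state law according to $\theta$. The block starts from the law that the solutions for earlier blocks produce in the same model.

Let $(\pi^\theta,f^\theta)$ be the saddle point given by Lemma 10. Computing it uses no data. We apply $\pi^\theta$ and $f^\theta$ to images through $\phi^\theta$.

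**Estimates.** Let $\widehat{\mathbb E}$ average over the $n$ episodes and $\widehat{\mathbb E}_e$ over the expert's frames. With $W^\theta=W^{\pi^\theta}$, set
$$\widehat L(\theta,\theta')=\widehat{\mathbb E}\Big[W^\theta\Big(\lambda\ln W^\theta+\sum_h\omega_h\big(2f_h^{\theta'}-(f_h^{\theta'})^2\big)\Big)\Big]-\sum_h\omega_h\widehat{\mathbb E}_e\big[2f_h^{\theta'}+(f_h^{\theta'})^2\big]. \tag{2}$$

### 3.2 Exploration and Imitation Tradeoff

A policy may match the frames so far and still correlate the latent state with $\xi$. Later comparisons with the expert are then biased. The entropy term prevents this: from an ideal start, the solution of (1) is the unique optimum even among policies that observe $\xi$.

From an imperfect start, the error can grow by a factor $O(1/\lambda)$ in each block. Longer blocks reduce the number of such factors, but exploring a block costs $A^{O(m)}$ episodes. The two costs balance at $m\approx\sqrt H$.

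## 4 Analysis

All proofs are in Appendix A.

### 4.1 Sample Complexity Bound

**Theorem 1 (Upper bound).** Suppose Assumption 1 holds, and let $\varepsilon,\delta\in(0,1)$ and $m\le H$. Put
$$\lambda=\frac{\varepsilon^2}{6H^2\ln A},\qquad \Lambda=\frac{1100}{\lambda},\qquad \iota=\ln\frac{4H|\Theta|^2}{\delta}.$$
Run Algorithm 1 with $N=\lceil\Lambda^{2B+2}\iota\rceil$ and $n=A^{2m}N$. With probability at least $1-\delta$, at every layer the law of $x_h$ under $\hat\pi$ is within $\varepsilon$ in TV of its law under the expert. In particular, $|V^{\hat\pi}-V^{\pi^e}|\le\varepsilon H$ for all costs simultaneously.

For $m=\min\{H,\lceil\sqrt{H\ln\Lambda/\ln A}\rceil\}$, the total number of frames and episodes is
$$\mathrm{poly}(A,H,1/\varepsilon)\cdot\exp\big(4\sqrt{H\ln A\ln\Lambda}\big)\cdot\iota .$$

Without demonstrations, $2^{\Omega(H)}$ episodes can be necessary even when costs are observed [2].

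The superpolynomial factor in Theorem 1 comes only from errors in the start law of each block. Resets remove those errors.

**Corollary 2 (Resets).** Suppose the environment can be reset to the pair $(s,\xi)$ behind a fresh expert frame. Then the conclusion of Theorem 1 is attainable with $\mathrm{poly}(A,H,1/\varepsilon)\,\iota$ frames and episodes.

### 4.2 The Superpolynomial Gap between Frames and Other Data

Our main result is that without resets, no algorithm is polynomial.

**Theorem 3 (Lower bound).** For all sufficiently large $H$ and every $N$, there is a distribution over environments with these properties.

- They share one latent MDP with $A=2$, one cost, and one deterministic optimal expert. All three are known to the learner.
- There is no distractor, and the image is a one-to-one function of the latent state.
- Assumption 1 holds for a class of at most $2^H$ hypotheses, which differ only in their decoders.

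Every learner that uses $N$ frames per layer and at most $\exp(H^{1/3}/2400)$ episodes satisfies
$$\mathbb E\,V^{\hat\pi}-V^{\pi^e}\ge H/200 .$$

The latent model class here is a singleton, so its information gain is zero. Moreover, the expert's policy, its value and $Q$-functions, and the inverse dynamics under uniform actions all belong to known classes of size at most $2^H$.

**Idea of the construction.** In each round the learner sees a random key and should repeat it. Occasionally the key is shown encrypted by an unknown bit. A later frame recording both this key and the expert's move would leak the bit. We cancel the leak using frames from *remote* states, which the expert visits and the learner does not.

Keys are recorded only in rare, random audits, so a small remote set can hide many encrypted rounds. These rounds bias the learner's moves relative to a hidden string. The learner can avoid the bias only by ignoring the keys, and the audits detect that. Either way, a larger set of states becomes remote. The remote probability starts near $2^{-r}$ and doubles every $O(r^2)$ rounds, so it is constant after $O(r^3)$ rounds.

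**Proposition 4 (Other data make the problem easy).** For each $\varepsilon>0$ there is a constant $C$ such that the following holds for all large $H$. On the distribution of Theorem 3, expected suboptimality $\varepsilon H$ is attainable from any one of:

1. $C$ expert image–action pairs at a known layer, with no episodes;
2. $C$ pairs of consecutive expert frames at a known layer, with no episodes;
3. $C$ episodes with observed costs, with no demonstrations.

The guarantee of [1] places no bound on the complexity of the expert. With images, a bound such as the one in Assumption 1 is unavoidable.

**Proposition 5 (Unrestricted experts).** Fix $H\ge3$ and any $n,N$. There are a known latent MDP with a known cost, a class of two decoders, and a distribution over image maps and deterministic optimal experts with the following property. Every learner given $n$ episodes and $N$ complete expert trajectories, including actions, has expected suboptimality at least $(H-2)/5$.

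## 5 Conclusions

For fixed $A$ and $\varepsilon$, with $\log|\Theta|$ polynomial in $H$, the worst-case number of episodes needed to imitate from frames lies between $\exp(\Omega(H^{1/3}))$ and $\exp(O(\sqrt{H\log H}))$. The polynomial guarantee for matching state distributions therefore does not carry over to decodable images.

We have not determined the exact exponent. Algorithm 1 is statistical, and we make no claim about its running time. The lower bound uses exponentially many latent states and concerns unlinked frames. By Proposition 4, it does not apply to learners that use the temporal links in a video.

## Appendix A: Analysis of Algorithm 1 and the Lower Bounds

### A.1 Proof of Theorem 1

Write $(\pi^\star,f^\star)=(\pi^{\theta^\star},f^{\theta^\star})$, and let $p_h$ be the law of $s_h$ under $\pi^\star$. Since $\pi^\star$ is a latent policy, $(s_h,\xi)$ has law $p_h\otimes\mu$. We use the standard inequalities $\mathrm{TV}\le D_{\mathsf H}$, $D_{\mathsf H}^2\le\mathrm{KL}$ and $\mathrm{TV}^2\le\Delta/2$.

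For $p,d\ge0$ with $p+d>0$, put $f_0=(p-d)/(p+d)$. Then
$$(2f-f^2)p-(2f+f^2)d=(p+d)\big(f_0^2-(f-f_0)^2\big). \tag{3}$$
Hence $f_h^\star=(p_h-d_h)/(p_h+d_h)$ wherever the denominator is positive. Also, in each block $\pi^\star$ minimizes $\sum_h\omega_h\Delta(\mathrm{law}(s_h),d_h)+\lambda\mathbb E^\pi\ln W^\pi$.

**Lemma 6 (Bias).** For every $h$, $\mathrm{TV}(p_h,d_h)\le\varepsilon/2$.

*Proof.* Let block $b$ have length $m_b$. Compare $\pi^\star$ with the expert, both started from $p_{k_{b-1}}$. We have $0\le\mathbb E^\pi\ln W^\pi\le m_b\ln A$, and $\Delta$ obeys data processing. So
$$\sum_h\omega_h\Delta(p_h,d_h)\le\Big(1+\frac{m_b}H\Big)\Delta(p_{k_{b-1}},d_{k_{b-1}})+\lambda m_b\ln A .$$
The last state of each block has weight one. By induction, the left side is at most $e\lambda H\ln A$ in every block. Therefore $\Delta(p_h,d_h)\le e\lambda H^2\ln A\le\varepsilon^2/2$. ∎

Fix a block, and let $z=(s,\xi)$ denote its starting pair. Let $\nu$ be the law of $z$ under the policy learned so far, and $\nu^\star$ its law under $\pi^\star$. Define $L_\nu$ by replacing the averages in (2) with expectations. Let $k_\theta(z)$ be the KL divergence from the block's path law under $\pi^\theta$ to that under $\pi^\star$, given $z$.

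**Lemma 7 (Identification).** Let $\eta=D_{\mathsf H}(\nu,\nu^\star)$, and suppose $|\widehat L-L_\nu|\le\zeta/2$ for all pairs of hypotheses. Then the selected $\hat\theta$ satisfies
$$\lambda\,\mathbb E_{\nu^\star}k_{\hat\theta}\le548\eta^2+4\zeta .$$

*Proof.* Fix $\theta$. Put $\Gamma_\nu(\theta)=L_\nu(\theta,\theta^\star)-L_\nu(\theta^\star,\theta)$ and $G(\theta)=\Gamma_{\nu^\star}(\theta)$. Define
$$y(z)=\sum_h\omega_h\mathbb E^{\pi^\star}\big[2f_h^\star-(f_h^\star)^2-2f_h^\theta+(f_h^\theta)^2\,\big|\,z\big],$$
$$v(z)=\sum_h\omega_h\mathbb E^{\pi^\star}\big[(f_h^\theta-f_h^\star)^2\,\big|\,z\big].$$
Add and subtract $L_\nu(\theta^\star,\theta^\star)$, and apply Lemma 10. This gives
$$\Gamma_\nu(\theta)=\mathbb E_\nu u+C_\theta,\qquad u=\lambda k_\theta+y,$$
where $C_\theta$ collects the terms from the expert's frames and does not depend on $\nu$.

When $\nu=\nu^\star$, the laws being compared are $p_h\otimes\mu$ and $d_h\otimes\mu$. Applying (3) at each pair $(s,\xi)$ yields
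$$G(\theta)\ge\mathbb E_{\nu^\star}[\lambda k_\theta+v]\ge0. \tag{4}$$

We next bound $u$. We have $2f-f^2\in[-3,1]$ and $\lambda m\ln A\le1$. So the conditional objective
$$\mathbb E^\pi\Big[\sum_h\omega_h(2f_h-f_h^2)+\lambda\ln W^\pi\ \Big|\ z\Big]$$
always lies in $[-6,3]$. Both $u$ and $\lambda k_\theta$ are differences of two such values, so both are at most $9$ in absolute value.

The map $f\mapsto2f-f^2$ is $4$-Lipschitz on $[-1,1]$, so Cauchy–Schwarz gives $y^2\le32v$. Thus $u^2\le18\lambda k_\theta+64v$. By (4), $\mathbb E_{\nu^\star}u^2\le64G(\theta)$.

Now write
$$\nu-\nu^\star=2\sqrt{\nu^\star}\,(\sqrt\nu-\sqrt{\nu^\star})+(\sqrt\nu-\sqrt{\nu^\star})^2 .$$
Another application of Cauchy–Schwarz gives
$$|\Gamma_\nu(\theta)-G(\theta)|\le16\eta\sqrt{G(\theta)}+9\eta^2\le\tfrac12G(\theta)+137\eta^2. \tag{5}$$

In particular, $\Gamma_\nu(\theta)\ge-137\eta^2$ for all $\theta$. So the objective in step 2 of Algorithm 1 is at most $137\eta^2+\zeta$ at $\theta^\star$, and hence also at $\hat\theta$. Taking $\theta'=\theta^\star$ there gives $\Gamma_\nu(\hat\theta)\le137\eta^2+2\zeta$. By (5), $G(\hat\theta)\le548\eta^2+4\zeta$, and (4) finishes the proof. ∎

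*Proof of Theorem 1.* The summands of the first average in (2) are at most $7A^m$ in absolute value. Group the expert's frames into $N$ independent tuples with one frame per layer. The summands of the second average are then at most $6$ in absolute value.

Apply Hoeffding's inequality to the frames, and to each block's episodes conditionally on the past. By a union bound, with probability $1-\delta$ the hypothesis of Lemma 7 holds in all blocks with $\zeta=38\sqrt{\iota/N}$.

Let $\eta_b$ be the Hellinger distance between the laws of $\xi$ and the path up to layer $k_b$ under $\hat\pi$ and under $\pi^\star$. Compare both with the policy that follows $\pi^\star$ before block $b$ and $\hat\pi$ within it. The triangle inequality gives
$$\eta_b\le\eta_{b-1}+\big(\mathbb E_{\nu^\star}k_{\hat\theta_b}\big)^{1/2}.$$
Since $D_{\mathsf H}(\nu,\nu^\star)\le\eta_{b-1}$, Lemma 7 yields $\eta_b^2+\zeta\le\Lambda(\eta_{b-1}^2+\zeta)$. With $\eta_0=0$, we get
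$$\eta_B^2\le\Lambda^B\zeta\le38/\Lambda\le\varepsilon^2/4 .$$
Together with Lemma 6, this puts the law of $(s_h,\xi)$ under $\hat\pi$ within $\varepsilon$ of $d_h\otimes\mu$. The sample count follows by substituting $m$ and using $B\le H/m+1$. ∎

*Proof of Corollary 2.* Take $m=1$. Define the game (1) at layer $h$ with start law $d_h^\theta$, and collect its episodes by resetting to fresh expert frames. Lemma 7 then applies with $\nu=\nu^\star=d_h\otimes\mu$.

The comparison in Lemma 6 gives a one-step bias $\Delta\le\lambda\ln A$. So one step of $\hat\pi$ takes $d_h\otimes\mu$ to within
$$\sqrt{4\zeta/\lambda}+\sqrt{\lambda\ln A/2}$$
of $d_{h+1}\otimes\mu$ in TV. This is at most $\varepsilon/H$ once $\zeta\le\lambda\varepsilon^2/(16H^2)$, which needs only polynomially many samples. Markov kernels contract TV, so these errors add. ∎

### A.2 Proof of Theorem 3

Let $r$ be the largest integer with $2(64r^3+1)\le H$, and put
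$$\gamma=\frac1{32r},\qquad M=64r^2,\qquad T=rM+1 .$$
Rounds $1,\dots,T-1$ form $r$ consecutive *stages* of $M$ rounds each. Round $T$ is the final round. We first use a distractor, and remove it at the end of the proof.

**Latent MDP.** At layer $t\le T$, the state consists of a log of the earlier rounds and a fresh uniform key $b_t\in\{0,1\}$. After the action $a_t\in\{0,1\}$:

- The *move* $y_t$ equals $a_t$ with probability $3/4$, and $1-a_t$ otherwise.
- Independently, the round is *audited*, with probability $\gamma$ if $t<T$ and with probability one if $t=T$.
- The log records $(y_t,b_t)$ if the round is audited, and $(y_t,\perp)$ otherwise.

After round $T$, the state is the complete log and no longer changes.

A round $t<T$ is *active* if fewer than $r$ earlier rounds of its stage were audited. Let $U_k$ be the sum of $(-1)^{y_t\oplus b_t}$ over the active audited rounds of stage $k$. The stage is *passed* if it has finished and $U_k\ge r/4$. An episode *succeeds* if all stages are passed and $y_T=b_T$. Failure costs one at each layer after $T$, and all other costs are zero.

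The expert plays $a_t=b_t$. This is optimal, because success is increasing in the events $\{y_t=b_t\}$, and no policy gives any of them conditional probability above $3/4$.

A stage has $\gamma M=2r$ audits in expectation, so it has fewer than $r$ with probability at most $e^{-r/4}$. Otherwise the expert's $U_k$ is a sum of $r$ independent signs of mean $1/2$. By Hoeffding's inequality,
$$\Pr(\text{expert succeeds})\ge\tfrac34-2re^{-r/32}. \tag{6}$$

**Images and decoders.** A round is *visible* in a state $s$ if $s$ contains its key, that is, if it is audited or current. Let $j\in\{0,1\}^T$ be a uniformly random secret.

An image of $s$ consists of a set $D$ of visible rounds, called *marked*, and a copy of $s$ in which $b_t$ is replaced by $b_t\oplus j_t$ for each $t\in D$. The decoder $\phi_j$ undoes these replacements. There are $2^T\le2^H$ decoders. It remains to define $D$ as a function of $(s,\xi)$.

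For $1\le k\le r$, define the set $E_k(s)$ of *eligible* rounds as follows. If $s$ has passed stages $1,\dots,k-1$, it consists of the active visible rounds of stage $k$. Otherwise it is empty. Note that $|E_k(s)|\le r$. Similarly, $E_*(s)=\{T\}$ if all $r$ stages are passed, and $E_*(s)=\emptyset$ otherwise.

The distractor $\xi$ has three independent parts.

- A *region* $R$. It equals $0$ with probability $w_0=2^{-r-1}$, equals $k$ with probability $w_k=2^{k-r-2}$ for $1\le k\le r$, and equals $*$ with probability $w_*=1/16$. Otherwise it is neutral.
- Independent symbols $e_t\in\{0,1,\perp\}$ with $\Pr(e_t=0)=\Pr(e_t=1)=\gamma$.
- Auxiliary randomness for each layer, used in (8) below.

Write $\sigma_\ell=w_0+\dots+w_\ell=2^{\ell-r-1}$. Define the *ordinary marks* by
$$D^\circ(s,\xi)=\begin{cases}\{t\in E_k(s):b_t=e_t\}&\text{if }R=k\in\{1,\dots,r\},\\ E_*(s)&\text{if }R=*,\\ \emptyset&\text{otherwise.}\end{cases}$$

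Let $Z_k$ be the sum of $(-1)^{y_t\oplus e_t}$ over the active *unaudited* rounds of stage $k$ with $e_t\neq\perp$. Call $(s,\xi)$ *remote* in either of two cases:

- $R=0$;
- $R=k\in\{1,\dots,r\}$, stages $1,\dots,k-1$ are passed, stage $k$ has finished, and $U_k+Z_k\ge r/4$.

Pairs that are not remote receive the ordinary marks. The next lemma chooses the marks for remote pairs.

**Lemma 8 (Frames reveal nothing).** The marks of remote pairs can be chosen so that, at every layer, the law of an expert frame does not depend on $j$.

*Proof.* Fix $s$, and let $\ell$ be the largest number such that $s$ has passed stages $1,\dots,\ell$. Let $q(s)=\Pr_\xi((s,\xi)\text{ is remote})$. For $1\le k\le\ell$ we have $U_k\ge r/4$, and $Z_k$ is symmetric about zero. Hence
$$q(s)\ge w_0+\tfrac12(w_1+\dots+w_\ell)\ge\sigma_\ell/2. \tag{7}$$

For nonempty $D$, let $\alpha(s,D)=\Pr_\xi(\text{not remote and }D^\circ=D)$. Put $\kappa_t(s)=3$ if round $t$ is logged as audited with $y_t\ne b_t$, and $\kappa_t(s)=1$ otherwise. Define, for nonempty $D$,
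$$\beta(s,D)=\begin{cases}w_k\prod_{t\in D}\gamma\kappa_t(s)&\text{if }D\subseteq E_k(s),\ 1\le k\le r,\\ w_*\kappa_T(s)&\text{if }D=E_*(s),\\ 0&\text{otherwise.}\end{cases}$$

We have $\beta\ge\alpha$, because $D^\circ=D\subseteq E_k(s)$ requires $R=k$ and $e_t=b_t$ for all $t\in D$, while $D^\circ=\{T\}$ requires $R=*$.

The subsets of $E_k(s)$ contribute at most $w_k((1+3\gamma)^r-1)\le w_k/10$ to $\sum_D\beta(s,D)$. They contribute nothing if $k>\ell+1$. So:

- If $\ell<r$, then $\sum_D\beta(s,D)\le\sigma_{\ell+1}/10=\sigma_\ell/5$.
- If $\ell=r$, then $\sum_D\beta(s,D)\le\frac1{20}+\frac3{16}<\frac14=\sigma_r/2$.

By (7), the sum is at most $q(s)$ in both cases. We may therefore give a remote pair each nonempty set $D$ with probability
$$\frac{\beta(s,D)-\alpha(s,D)}{q(s)}, \tag{8}$$
and the empty set with the remaining probability. Then $\Pr_\xi(D\mid s)=\beta(s,D)$ for every nonempty $D$.

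Under the expert, $s$ is independent of $\xi$. So at layer $h$ the pair $(s,D)$ has probability $d_h(s)\beta(s,D)$. We claim that flipping a key $b_t$ with $t\in D$ does not change this number.

The flip does not change whether $D$ is eligible, since eligibility within a stage depends only on earlier stages and on the audit pattern. If $t$ is the current round, neither factor changes. If $t$ is audited, $d_h(s)$ contains the factor $3/4$ for a match and $1/4$ for a mismatch. After multiplication by $\kappa_t(s)$, both equal $3/4$. This proves the claim.

The secret acts only by flipping keys in $D$. Hence each marked image has the same probability for all $j$. Unmarked images do not involve $j$. ∎

Define the *ordinary world* by using $D^\circ$ for all pairs, including remote ones. With shared randomness, it agrees with the real environment until a remote pair is visited. Run the learner in the ordinary world for $n$ episodes, giving it the real expert frames. Treat the evaluation of its output as episode $n+1$.

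**Lemma 9 (The learner does not reach remote pairs).** In the ordinary world:

(a) Everything the learner observes is independent of $j$.

(b) Each episode visits a remote pair with probability at most $e^{-r/384}$.

(c) The evaluation episode succeeds with probability at most $3/4-1/64$.

*Proof.* (a) Lemma 8 covers the expert's frames. Within an episode, condition on $R$. Marks occur only in the stage or round named by $R$, so the observations determine which of its rounds are eligible.

If $R=k\in\{1,\dots,r\}$, an eligible current round of stage $k$ is marked when $e_t=b_t$. This has probability $\gamma$, independently of $b_t$. If $R=*$, an eligible final round is always marked. In every case the displayed key is uniform, given the mark and the past.

The move and the audit have laws that depend only on the action and the round. An audited round keeps its mark and displayed key, and an unaudited round loses both. None of these conditional laws depends on $j$.

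(b) Condition on all data from before the episode and on the learner's coins. By (a), $j$ is still uniform. Condition also on $R=k\in\{1,\dots,r\}$.

For a round $t$ of stage $k$, put $X_t=0$ if the round is not eligible when it is played. Otherwise put
$$X_t=\begin{cases}(-1)^{y_t\oplus b_t}&\text{if }t\text{ is audited},\\ (-1)^{y_t\oplus e_t}&\text{if }t\text{ is unaudited and }e_t\ne\perp,\\ 0&\text{otherwise.}\end{cases}$$
A remote pair is visited only if $\sum_tX_t\ge r/4$.

Let $\mathcal G_{t-1}$ contain all variables of the earlier rounds $u<t$, including $e_u$ and $j_u$. It determines whether round $t$ is eligible. Given $\mathcal G_{t-1}$, the variables $b_t,e_t,j_t$ are independent and have their original laws. We show that $\mathbb E[X_t\mid\mathcal G_{t-1}]=0$ for an eligible round.

*Marked round.* Here $e_t=b_t$, and the learner sees only $b_t\oplus j_t$. So $y_t$ is independent of $b_t$, and $X_t$ has mean zero.

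*Unmarked round.* Fix $b_t$. Either $e_t=\perp$, with probability $1-2\gamma$, or $e_t=1-b_t$, with probability $\gamma$. The learner sees the same image in both cases, so it takes the same action $a_t$. Put $\chi=(-1)^{a_t\oplus b_t}$, so that $(-1)^{y_t\oplus b_t}$ has mean $\chi/2$. The audited and unaudited contributions to the mean of $X_t$ sum to
$$\gamma(1-\gamma)\frac\chi2-(1-\gamma)\gamma\frac\chi2=0 .$$

Moreover $|X_t|\le1$ and $\mathbb E[X_t^2\mid\mathcal G_{t-1}]\le3\gamma$. Using $e^x\le1+x+x^2$ on $[-1,1]$, we get for $0<\tau\le1$
$$\Pr\Big(\sum_tX_t\ge r/4\Big)\le\exp\big(-\tau r/4+3\gamma M\tau^2\big).$$
At $\tau=1/48$ this equals $e^{-r/384}$. Averaging over $R$ gives $2^{-r-1}+\frac12e^{-r/384}\le e^{-r/384}$.

(c) Suppose $R=*$ and all stages are passed. Then round $T$ is marked. The bit $j_T$ is uniform and independent of the past, so $y_T=b_T$ with probability $1/2$. In any other region that probability is at most $3/4$. The success probability is thus at most $\frac1{16}\cdot\frac12+\frac{15}{16}\cdot\frac34=\frac34-\frac1{64}$. ∎

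**Removing the distractor.** Add to the latent state a uniform serial number $o\in\{1,\dots,Q\}$. It stays constant during an episode, affects nothing else, and is displayed in every image. Draw a table $\xi(1),\dots,\xi(Q)$ independently from $\mu$, once and for all, and form images using $\xi(o)$.

An environment is now specified by $j$ and the table. Its image is a deterministic function of the latent state, and it is one-to-one because $\phi_j$ inverts it. The latent MDP, the cost, the expert and the decoder class do not depend on the table.

The experiment uses $HN+n+1$ serial numbers. If they are distinct, their distractors are independent, as in the analysis above. Choose $Q\ge1000(HN+n+1)^2$, with $n$ the episode budget of the theorem. A collision then has probability at most $10^{-3}$.

*Proof of Theorem 3.* By (6), Lemma 9 and the two couplings,
$$\mathbb E V^{\hat\pi}-V^{\pi^e}\ge(H-T)\Big(\frac1{64}-2re^{-r/32}-(n+1)e^{-r/384}-10^{-3}\Big).$$
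For large $H$ we have $r\ge H^{1/3}/6$, so $n\le e^{r/400}$ and the bracket is at least $1/100$. Finally, $H-T\ge H/2$. ∎

### A.3 Proofs of Propositions 4 and 5

*Proof of Proposition 4.* As $H\to\infty$, collisions among constantly many serial numbers have probability $o(1)$. We may therefore work with independent distractors.

For $i\in\{0,1\}$, define a policy $\pi_i$. On an unmarked round it plays the displayed key. On a marked round $t<T$ it plays a random bit. On a marked final round it plays the displayed key XOR $i$.

Remoteness is determined before round $T$. So by Lemma 9(b), we can evaluate both policies in the ordinary world with error $o(1)$. There, each round $t<T$ has $y_t=b_t$ with conditional probability at least $3/4-\gamma$, independently of its audit. By the Azuma–Hoeffding inequality, all stages are passed with probability $1-o(1)$.

Thus $\pi_{j_T}$ succeeds with probability $3/4-o(1)$, and $\pi_{1-j_T}$ with probability $3/4-1/32+o(1)$. It suffices to learn the bit $j_T$.

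An expert image at layer $T$ has round $T$ marked with probability $1/16-o(1)$. In that case, the displayed key XOR the expert's action equals $j_T$. The displayed key XOR the move $y_T$, which appears in the next frame, equals $j_T$ with probability $3/4$. With observed costs, one can instead compare $\pi_0$ and $\pi_1$ directly. In each case $O(\log(2/\varepsilon))$ samples identify $j_T$ with probability at least $1-\varepsilon/2$. ∎

*Proof of Proposition 5.* Let $s_1=o$ be uniform in $\{1,\dots,Q\}$, with $Q\ge5(n+N)$. Let $s_2=(o,a_1,b)$, where $b$ is a fresh uniform bit. For $h\ge3$, the state is $(o,a_1,b,a_2)$ and the cost is $\mathbf 1\{a_2\ne b\}$.

Draw independent uniform bits $j,g(1),\dots,g(Q)$. The first image displays $o$. Later images display the state if $a_1=g(o)$. Otherwise they carry a mark and display $b\oplus j$ in place of $b$. The two values of $j$ give the two decoders. The expert plays $g(o)$ and then $b$, and has cost zero.

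The expert's trajectories contain no marks. In the learner's episodes the displayed bit is uniform for either value of $j$. So all the data are independent of $j$.

With probability at least $4/5$, the evaluation episode has a new serial number. Then $a_1\ne g(o)$ with probability $1/2$, and in that case $a_2\ne b$ with probability $1/2$. The expected cost is at least $(H-2)/5$. ∎

## Appendix B: Auxiliary Lemmas

The following is standard in maximum causal entropy control [15].

**Lemma 10.** The game (1) has a saddle point $(\pi,f)$ in which $\pi$ is Markov and has full support. Put $g_h=\omega_h(2f_h-f_h^2)$. There is a function $J$ of the block's starting state $s$ such that, for every policy $\sigma$, which may depend on the history and on $\xi$,
$$\mathbb E^\sigma\Big[\sum_hg_h(s_h)+\lambda\ln W^\sigma\ \Big|\ s,\xi\Big]=J(s)+\lambda\,\mathrm{KL}\big(\mathbb P^\sigma_{s,\xi}\,\|\,\mathbb P^\pi_{s,\xi}\big).$$
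Here $\mathbb P^\sigma_{s,\xi}$ is the path law in the block, under the latent model that defines the game.

*Proof.* The path laws of history-dependent latent policies form a compact convex set. The objective of (1) is continuous and convex in the path law, since $\mathbb E^\pi\ln W^\pi$ is its KL divergence from the uniform policy's path law. It is continuous and concave in $f$. The minimax theorem gives a saddle point.

Fix its $f$. Set $J=0$ at the end of the block, and define backward
$$Q_h(s,a)=\mathbb E[g_{h+1}(s')+J_{h+1}(s')\mid s,a],$$
$$J_h(s)=-\lambda\ln\Big(\frac1A\sum_ae^{-Q_h(s,a)/\lambda}\Big),\qquad \pi_h(a\mid s)=\frac1Ae^{(J_h(s)-Q_h(s,a))/\lambda}.$$
Then $Q_h+\lambda\ln(A\sigma_h)=J_h+\lambda\ln(\sigma_h/\pi_h)$. The latent transition law is unchanged by conditioning on $\xi$ and the history. Taking expectations and telescoping gives the stated identity.

The identity shows that the path law of $\pi$ is the unique best response to $f$. It is therefore the path law of the saddle point. ∎
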